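# Multi-Agent Multi-Armed Bandits with Limited Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents who play $K$ arms for $T$ steps and exchange only arm indices, as in the LCC-UCB algorithm of Agarwal, Aggarwal and Azizzadenesheli. Each agent now has its own, arbitrary, mean rewards. We present Spread-and-Audit UCB (SA-UCB), which broadcasts at most one index per agent in each of $O(\log N\log^2T)$ rounds. If the agents have $C$ distinct favorite arms, its regret averaged over the agents is $\tilde O(\sqrt{C(K/N+1)T})$. The algorithm is not told $C$, and it needs no cluster, rank or gap assumption. More generally, it competes at this rate with every set of $C$ arms, for all $C$ at once. The rate is optimal up to logarithms, even for a central controller that knows $C$. On a graph of diameter $D$, relaying the indices adds $\tilde O(D)$ regret per agent. We also show that the $\tilde O(N)$ bits per edge used for relaying are necessary on some graphs, up to logarithms.

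## I. Introduction

We consider $N$ agents that face the same $K$ arms and help each other by recommending arms. Agarwal et al. (2021) showed that when all agents have the same mean rewards, $O(\log T)$ rounds of recommendations give each agent regret $\tilde O(\sqrt{(K/N+N)T})$. Their algorithm, LCC-UCB, never compares the rewards of two agents. An agent only hears the name of an arm and tries it out. This suggests a question: *how much must the agents agree for recommendations to be useful?*

Take their example of servers that recommend items from one catalog. Servers in different regions see different click rates and may rank most items differently. Still, a few items may account for the top choices of all the servers. We call the number of such items $C$. Agents that work alone pay about $\sqrt{KT}$ each. Agents that split into $C$ known groups with identical rewards, and pool all their data, pay about $\sqrt{CKT/N}$ on average.

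We show that agreement on favorites alone gives nearly the second rate. SA-UCB has average regret $\tilde O(\sqrt{C(K/N+1)T})$, whatever the agents think of the other arms. LCC-UCB itself can have linear regret in this setting, even for $C=1$.

The main difficulty is that the right amount of exploration grows with $C$, which is unknown. In related single-agent problems, not knowing such a parameter costs a polynomial factor. Here it costs at most logarithms. The agents double their exploration at each accuracy until few of them change arms. We show that the number who change arms controls the *sum of squares* of the sizes of the dissatisfied groups. The Cauchy–Schwarz inequality then produces the factor $\sqrt C$, so $C$ appears only in the analysis.

We finally consider general networks. The regret guarantee survives if recommendations are relayed. It cannot survive if each edge carries only polylogarithmically many indices.

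## II. Related Works

Cooperation through arm indices was studied by Sankararaman et al. (2019), Chawla et al. (2020) and Agarwal et al. (2021). From the last of these we take doubling epochs, restarts of UCB on a small set of arms, and the recommendation of the most played arm. With numerical messages, Wang et al. (2020) and Barnea et al. (2025) attain the leading term $\tilde O(\sqrt{KT/N})$ per agent. All these works assume common means. Chawla et al. (2023) allow several groups, with identical means inside each group, and prove gap-dependent bounds.

For a central learner serving randomly arriving users from $C$ clusters, Pal et al. (2023) identify our rate as the natural target. They attain it for constant $C$ under incoherence and conditioning assumptions, when the users of a cluster have equal or uniformly close means. Lee et al. (2023) remove the matrix assumptions, and Lu and Zhang (2026) obtain the optimal regret. Both rely on equal means within a cluster. Baby and Pal (2024) consider few favorite items, but assume low rank and obtain bounds that depend on gaps. We require no relation between the means of two agents that share a favorite.

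Our benchmark, the best set of $C$ arms, is that of Azizi et al. (2022), whose single learner meets $N$ tasks one after another. Their general algorithm takes $C$ as input, and its bound has a term linear in the task length $T$. Their faster rates require that the best arms of each task can be identified within that task.

Mixing random arms with random recommendations is an idea of Awerbuch et al. (2005), who treat noiseless binary preferences. Lemmas 2 and 3 below are noisy, real-valued versions of that spreading argument. Awerbuch and Kleinberg (2008) bound the regret of a coalition of users with the same expected costs.

Sampling arms at several scales follows Zhu and Nowak (2020). They and Ji et al. (2026) show that a single learner cannot adapt optimally to an unknown number of best arms; see also Lattimore (2015). To our knowledge, the audit in Lemma 4 and the resulting guarantee for all $C$ at once are new.

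## III. Problem Formulation

At each time $t\in[T]$, agent $n\in[N]$ plays an arm $i_n(t)\in[K]$. It receives $\mu_{n,i_n(t)}$ plus independent, centered, $1$-sub-Gaussian noise. The matrix $\mu\in[0,1]^{N\times K}$ is arbitrary and unknown. The numbers $N\ge1$ and $K,T\ge2$ are known. In a communication round, each agent broadcasts an arm index or a blank, and all agents see who sent what. Section VI replaces broadcasts by a graph.

A *menu* is a nonempty set $F\subseteq[K]$. The total regret against $F$ is
$$R(F)=\mathbb E\sum_{n=1}^N\sum_{t=1}^T\Big(\max_{i\in F}\mu_{n,i}-\mu_{n,i_n(t)}\Big).$$
Thus $R([K])$ is the sum of the agents' ordinary regrets. An instance has *at most $C$ favorites* if some menu $F$ of size at most $C$ contains a best arm of every agent. For that menu, $R(F)=R([K])$.

We bound the sum because no speedup is possible for every agent separately. An agent whose peers value all arms equally learns nothing from them. Indifferent agents also defeat a fixed division of the arms.

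**Proposition 1.** *Let $N\ge2$ divide $K$, and let $K\ge2N\log_2T$. There is an instance with one favorite on which LCC-UCB has $R([K])\ge(N-1)T/2$.*

*Proof.* LCC-UCB gives the agents disjoint sets of $K/N$ arms. Each agent plays only its own arms and those recommended to it, and makes at most $\log_2T$ recommendations before the horizon.

Consider first the instance with all means zero. Some arm $z$ in the set of agent 1 is ever recommended by that agent with probability at most $N\log_2T/K\le1/2$. Now raise $\mu_{n,z}$ to $1$ for all $n\ne1$. With the same noise, the two runs coincide until agent 1 recommends $z$. So with probability at least $1/2$ no other agent ever plays $z$. ∎

## IV. SA-UCB Algorithm

We use the parameters
$$M=K+N,\qquad \iota=\lceil2\ln(4NKT)\rceil,\qquad \beta=36\iota,\qquad \lambda=48\iota,$$
$$L=\lfloor\log_2N\rfloor+2,\qquad H=\lceil\log_2T\rceil,\qquad \kappa=404LH\beta,\qquad J=\lfloor\log_2(T/\kappa)\rfloor.$$

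Each agent holds an *incumbent* arm $a$, initially arm 1. It replaces the incumbent only through a trial, which tests a batch of at most $q$ arms at accuracy $\delta$.

> **Algorithm 1: TRIAL$(\mathcal B,q,\delta)$**, lasting $\tau=\beta q/\delta^2$ steps
>
> 1. Run UCB afresh on $\mathcal B\cup\{a\}$ for $\tau/2$ steps. An arm with $s$ samples has index $\hat\mu+\sqrt{2\iota/s}$, which is infinite if $s=0$. Let $b$ be the most played arm.
> 2. Play $a$ and $b$ a further $\tau/4$ times each.
> 3. If the average of $b$ in step 2 exceeds that of $a$ by at least $2\delta$, *switch*: set $a\leftarrow b$.

A phase consists of $L$ trials, each followed by a communication round. Only the agents that have just switched make a recommendation.

> **Algorithm 2: PHASE$(q,\delta)$**
>
> 1. Set $\mathcal R=\emptyset$, and repeat steps 2–4 for $L$ rounds.
> 2. If $q\ge K$, let $\mathcal B=[K]$. Otherwise form $\mathcal B$ from $q$ independent private draws. Each draw is uniform on $[K]$ with probability $1/2$ and uniform on the multiset $\mathcal R$ with probability $1/2$. If $\mathcal R$ is empty, all draws are uniform on $[K]$.
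> 3. Run TRIAL$(\mathcal B,q,\delta)$. Broadcast the new incumbent after a switch, and a blank otherwise.
> 4. Replace $\mathcal R$ by the multiset of all indices just broadcast.
> 5. Return the number of agents that switched at least once in the phase.

The main algorithm works at accuracy levels $h=0,1,\dots$, all initially open. The batch size of an open level doubles in every epoch.

> **Algorithm 3: SA-UCB**
>
> For each epoch $j=0,\dots,J$ and each open level $h\le j/2$, run *stage* $(j,h)$:
>
> 1. Set $\epsilon=2^{-h}$, $\;q=2^j\epsilon^2$, $\;u=M/q$, $\;\theta=N2^{j-J}$.
> 2. *Spread:* run PHASE$(q,\epsilon/10)$.
> 3. *Audit:* let $I$ be the output of PHASE$(q,\epsilon)$.
> 4. If $I\le\theta$ and $\theta\ge\iota\lambda u$, close level $h$.
>
> Then play the incumbent until time $T$.

All batch sizes and durations are integers. All agents compute the same $I$, so they stay synchronized. A stage of epoch $j$ lasts $101L\beta2^j$ steps, and there are at most $H$ levels. Hence
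$$\text{epoch } j \text{ lasts at most } \kappa2^j/4 \text{ steps, and all epochs end by time } T/2. \tag{1}$$

## V. Main Result

**Theorem 1.** *For every matrix $\mu$ and every menu $F$, SA-UCB satisfies*
$$R(F)\le O\Big(\sqrt{|F|\,N(K+N)\,T}\;\log^3(NKT)\Big).$$
*In particular, on every instance with at most $C$ favorites, the average regret of the agents is $\tilde O(\sqrt{C(K/N+1)T})$.*

The theorem also covers approximate agreement. If some $C$ arms offer every agent an arm within $\gamma$ of its best, the average regret is at most $\gamma T+\tilde O(\sqrt{C(K/N+1)T})$. This holds for all such pairs $(C,\gamma)$ simultaneously.

We first fix notation and prove four lemmas. Fix $F$, write $C=|F|$, and choose $f(n)\in\arg\max_{i\in F}\mu_{n,i}$. The *groups* are the nonempty sets $U_i=\{n:f(n)=i\}$. Let $v_n(t)$ be the mean of agent $n$'s incumbent at time $t$. Define its *shortfall* and *surplus* by
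$$s_n(t)=\big(\mu_{n,f(n)}-v_n(t)\big)_+,\qquad \sigma_n(t)=\big(v_n(t)-\mu_{n,f(n)}\big)_+ .$$
In a phase of accuracy $\delta$, agent $n$ is *behind* if its shortfall exceeds $5\delta$. An arm $b$ is *good* for $n$ if $\mu_{n,b}\ge\mu_{n,f(n)}-\delta$.

Consider round $r$ of a phase with $q<K$, and condition on the past. Let $p_r$ be the distribution of one draw. Among the members of $U_i$ that are behind when the round starts, define:

- $Z_r$, the number that draw no good arm, with conditional mean $Y_r$;
- $X_r$, the number that have exactly one good draw, this draw being $i$.

If a draw is good for $n$ with probability $\pi_n$, then $n$ is counted in $Z_r$ with probability $(1-\pi_n)^q$. It is counted in $X_r$ with probability $qp_r(i)(1-\pi_n)^{q-1}$. So $X_r$ has conditional mean at least $qp_r(i)Y_r$.

A sum $V$ of independent $[0,1]$-valued variables satisfies $\mathbb E2^V\le e^{\mathbb EV}$ and $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$. By Markov's inequality, each of the bounds
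$$V\le2\,\mathbb EV+2\iota,\qquad V\ge\tfrac12\mathbb EV-\iota \tag{2}$$
fails with probability at most $e^{-\iota}$.

Let $\mathcal G$ be the event that all of the following hold.

1. In every trial, each running average of step 1 and both averages of step 2 are within $\sqrt{2\iota/s}$ of their means, where $s$ is the number of samples averaged.
2. For every group and every round with $q<K$,
$$Z_r\le2Y_r+2\iota,\qquad X_r\ge\tfrac12qp_r(i)Y_r-\iota. \tag{3}$$
3. In every audit with $q<K$, the two sums $V$ and $V'$ defined in the proof of Lemma 4 satisfy the lower bound in (2), with means conditional on the past.

Item 1 consists of at most $NKT$ conditions, each failing with probability at most $2e^{-\iota}$. Items 2 and 3 consist of at most $2NT+2T\le2NKT$ conditions, each failing with probability at most $e^{-\iota}$. Therefore $\Pr(\mathcal G^c)\le4NKTe^{-\iota}\le1/(NT)$. Lemmas 1–4 are statements on $\mathcal G$.

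The first lemma is the standard analysis of UCB (Auer et al., 2002) and of its most played arm (Bubeck et al., 2011).

**Lemma 1.** *A trial of agent $n$ on $\mathcal A=\mathcal B\cup\{a\}$ has the following properties.*

*(a) The most played arm satisfies $\mu_{n,b}\ge\max_{i\in\mathcal A}\mu_{n,i}-\delta$.*

*(b) The sum of $\mu_{n,a}-\mu_{n,i_n(t)}$ over the trial is at most $\delta\tau$.*

*(c) A switch raises the incumbent's mean by at least $\delta$. In particular, $v_n$ never decreases.*

*(d) If $n$ is behind and $\mathcal B$ contains a good arm, then $n$ switches and is no longer behind. If $f(n)$ is the only good arm in $\mathcal B$, the switch is to $f(n)$.*

*Proof.* Let $\Delta\le1$ be the gap of an arm to the best arm of $\mathcal A$. After $s\ge1$ plays, UCB chooses it again only if $\Delta\le2\sqrt{2\iota/s}$. So an arm played $m\ge1$ times has $m\Delta^2\le1+8\iota$, and hence $\Delta\le3\sqrt{\iota/m}$.

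Since $|\mathcal A|\le2q$, the most played arm has $m\ge\tau/(4q)=9\iota/\delta^2$. This gives (a). By Cauchy–Schwarz, step 1 loses at most $3\sqrt{\iota\cdot2q\cdot\tau/2}=\delta\tau/2$. By (a), step 2 loses at most $\delta\tau/4$. This gives (b).

Each average in step 2 has error below $\delta/2$. So a switch requires $\mu_{n,b}\ge\mu_{n,a}+\delta$, which is (c), and a switch is certain if $\mu_{n,b}\ge\mu_{n,a}+3\delta$.

Under the hypothesis of (d), part (a) gives $\mu_{n,b}\ge\mu_{n,f(n)}-2\delta>\mu_{n,a}+3\delta$. This proves the first claim. If $f(n)\in\mathcal B$, then $b$ is good by (a), while $a$ is not good. This proves the second. ∎

The next lemma shows that one recommendation of $i$ spreads through its group, provided that there are not too many competing recommendations.

**Lemma 2.** *Consider a phase with $q<K$, a group $U_i$ and a real number $g\ge4\iota$. Suppose that each round has at most $qg/\lambda$ recommendations, and that at least $g$ members of $U_i$ are behind when the phase ends. Then $Y_1\ge g/4$ and $X_1=0$.*

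*Proof.* By Lemma 1, a member that is behind at the end was behind throughout and never drew a good arm. Thus $Z_r\ge g$ in every round, and (3) gives $Y_r\ge g/2-\iota\ge g/4$.

Suppose $X_r\ge1$ for some $r<L$. By Lemma 1(d), arm $i$ is recommended at least $X_r$ times in round $r$. So $p_{r+1}(i)\ge\lambda X_r/(2qg)$, and (3) gives
$$X_{r+1}\ge\frac q2\cdot\frac{\lambda X_r}{2qg}\cdot\frac g4-\iota=3\iota X_r-\iota\ge2X_r .$$
If $X_1\ge1$, it follows that $X_L\ge2^{L-1}>N$, which is impossible. ∎

**Lemma 3.** *After PHASE$(q,\delta)$, each group has fewer than $\lambda M/q$ members with shortfall above $5\delta$.*

*Proof.* If $q\ge K$, Lemma 1(d) leaves nobody behind. Otherwise let $g=\lambda M/q\ge4\iota$, and suppose that at least $g$ members of $U_i$ end the phase behind. A round has at most $N\le qg/\lambda$ recommendations, so Lemma 2 gives $Y_1\ge g/4$ and $X_1=0$. But $p_1(i)=1/K$, so (3) gives $X_1\ge qg/(8K)-\iota\ge5\iota$, a contradiction. ∎

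Lemma 3 leaves up to $C\lambda u$ agents behind, which is linear in the unknown $C$. A passed audit gives a bound that grows only as $\sqrt C$. The idea is that a group with $g$ members behind finds its arm with probability about $g/u$, and then most of those members switch. So the group contributes about $g^2/u$ to the count $I$.

**Lemma 4.** *If a stage closes its level, then from then on at most $7\sqrt{\lambda Cu\theta}$ agents have shortfall above $5\epsilon$.*

*Proof.* If $q\ge K$, there are no such agents. Assume $q<K$, so that $u>1$. Condition on the history before the audit, and let $g_i$ be the number of members of $U_i$ with shortfall above $5\epsilon$ at that time. Shortfalls never increase, so it suffices to bound $\sum_ig_i$. We split the groups into three classes, which are determined before the audit.

*Groups with $g_i<8\iota$.* Let $V'$ count the agents $n$, from all groups, that are behind and draw $f(n)$ in the first round. Each agent that is behind does so with probability $1-(1-1/K)^q\ge q/(2K)\ge1/(2u)$. All these agents switch, so
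$$\theta\ge I\ge V'\ge\frac1{4u}\sum_ig_i-\iota .$$
Since $\theta\ge\iota$, we get $\sum_ig_i\le8u\theta$. This class therefore contributes at most
$$\min\{8\iota C,\;8u\theta\}\le8\sqrt{\iota Cu\theta}=\sqrt{\tfrac43\lambda Cu\theta}.$$

*Remaining groups with $g_i<2\lambda\theta/q$.* Since $N/q\le u$, these contribute at most
$$\min\{N,\;2\lambda C\theta/q\}\le\sqrt{2\lambda C\theta N/q}\le\sqrt{2\lambda Cu\theta}.$$

*All other groups.* In the rest of the proof, sums run over this class. Let $S_i$ be the event that group $U_i$ has $Y_1<g_i/8$ or $X_1\ge1$. Put
$$w_i=\min\Big\{1,\frac{g_i}{\lambda u}\Big\},\qquad V=\sum_iw_i\mathbf 1_{S_i}.$$
The number $Y_1$ is fixed by the conditioning, and $X_1$ depends only on the first-round draws of $U_i$. So the events $S_i$ are independent. If $Y_1\ge g_i/8$, then
$$\Pr(X_1=0)\le e^{-qY_1/K}\le e^{-g_i/(8u)}\le e^{-w_i}.$$
In either case $\Pr(S_i)\ge w_i/2$. Hence on $\mathcal G$,
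$$V\ge\tfrac14\sum_iw_i^2-\iota. \tag{4}$$

We claim that on $S_i$ at least $g_i/2$ members of $U_i$ switch during the audit. If $Y_1<g_i/8$, then (3) gives $Z_1\le g_i/4+2\iota\le g_i/2$, and the claim follows from Lemma 1(d). If $X_1\ge1$, use Lemma 2 with $g=g_i/2\ge4\iota$. Each round has at most $I\le\theta\le qg/\lambda$ recommendations. So fewer than $g_i/2$ members end the audit behind, and the claim follows again.

Lemma 3, applied to the spread phase, gives $g_i<\lambda u$. Thus $g_i=\lambda uw_i$, and the claim yields $\theta\ge I\ge\lambda uV/2$. Combining this with (4) and $\theta\ge\iota\lambda u$,
$$\sum_ig_i^2\le8\lambda u\theta+4\iota(\lambda u)^2\le12\lambda u\theta .$$
By Cauchy–Schwarz, this class contributes at most $\sqrt{12\lambda Cu\theta}$.

The lemma follows because $\sqrt{4/3}+\sqrt2+\sqrt{12}<7$. ∎

We can now bound the regret. The remaining point is that a level may stay open longer than $F$ requires. We show that this happens only when many agents find arms better than $F$ offers them, and that their gain pays for the exploration.

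*Proof of Theorem 1.* Let $\Gamma=\sqrt{\lambda CNM}\ge N$. If $T<\kappa$, then $R(F)\le NT\le\Gamma\sqrt{\kappa T}$. Otherwise $J\ge0$ and $\kappa2^J\le T<2\kappa2^J$. The event $\mathcal G^c$ contributes at most $1$ to $R(F)$, so we work on $\mathcal G$. Write
$$\sum_{n,t}\big(\mu_{n,f(n)}-\mu_{n,i_n(t)}\big)=\underbrace{\sum_{n,t}s_n(t)}_{\text{shortfall}}+\underbrace{\sum_{n,t}\big(v_n(t)-\mu_{n,i_n(t)}\big)}_{\text{exploration}}-\underbrace{\sum_{n,t}\sigma_n(t)}_{\text{surplus}} .$$

*Shortfall.* Consider a time after epoch $j$. For $h\le j/2$ and $\epsilon=2^{-h}$, let $E_h$ be the number of agents with shortfall above $5\epsilon$. There are two cases.

- Stage $(j,h)$ was run. Lemma 3 gives $E_h\le\min\{N,C\lambda u\}\le\sqrt{\lambda CNu}$, where $\epsilon^2u=M2^{-j}$.
- Level $h$ was closed earlier. Lemma 4 applies, and every stage has $\epsilon^2u\theta=MN2^{-J}\le MN2^{-j}$.

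In both cases $\epsilon E_h\le7\Gamma2^{-j/2}$. Each positive shortfall lies in $(5\cdot2^{-h},10\cdot2^{-h}]$ for some $h\ge0$, and it is at most $10\cdot2^{-j/2}$ if $h>j/2$. Therefore
$$\sum_ns_n(t)\le10N2^{-j/2}+70H\Gamma2^{-j/2}\le80H\Gamma2^{-j/2}.$$
We use this bound during epoch $j+1$ if $j<J$, and until time $T$ if $j=J$. By (1), each such period has at most $2\kappa2^j$ steps. Epoch $0$ contributes at most $N\kappa$. Hence
$$\sum_{n,t}s_n(t)\le N\kappa+160H\Gamma\kappa\sum_{j=0}^J2^{j/2}\le550H\Gamma\sqrt{\kappa T}. \tag{5}$$

*Exploration.* By Lemma 1(b), stage $(j,h)$ contributes at most
$$NL\Big(100\beta2^j\cdot\frac\epsilon{10}+\beta2^j\epsilon\Big)\le\frac{N\kappa2^j\epsilon}{36H}. \tag{6}$$
Call the stage *cheap* if $2^j\epsilon\le2\sqrt{\iota\lambda CM2^J/N}$. Summing a geometric series for each of at most $H$ levels, the cheap stages contribute at most
$$\frac{N\kappa}9\sqrt{\iota\lambda CM2^J/N}\le\Gamma\sqrt{\iota\kappa T}. \tag{7}$$

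Now suppose stage $(j,h)$ is run and is not cheap. The first stage of a level has $2^j\epsilon=2^{j/2}$ and is cheap. So stage $(j-1,h)$ was run and did not close the level. Its parameters satisfy
$$\frac\theta u=\frac{N(2^{j-1}\epsilon)^2}{M2^J}>\iota\lambda C .$$
The second closing condition therefore held, so its audit had $I>\theta$.

By Lemma 3 for the spread phase, fewer than $C\lambda u\le\theta/2$ agents entered that audit with shortfall above $\epsilon/2$. By Lemma 1(c), every other agent that switched raised its surplus by at least $\epsilon/2$. So the audit raised the total surplus by at least $\theta\epsilon/4$.

Surpluses never decrease, and by (1) at least $T/2$ steps follow the last epoch. This increase thus adds to $\sum_{n,t}\sigma_n(t)$ at least
$$\frac{\theta\epsilon}4\cdot\frac T2\ge\frac{N2^{j-1-J}\epsilon\cdot\kappa2^J}8=\frac{N\kappa2^j\epsilon}{16},$$
which exceeds (6). Different stages are charged to different audits. So the surplus term covers all stages that are not cheap.

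Adding (5) and (7),
$$R(F)\le\big(550H+\sqrt\iota\big)\sqrt{\lambda\kappa\,CNMT}+1 .$$
Since $H=O(\iota)$ and $\lambda\kappa=O(\iota^4)$, the theorem follows. ∎

**Theorem 2.** *SA-UCB uses at most $2LH^2=O(\log(2N)\log^2T)$ communication rounds. In each round an agent broadcasts $\lceil\log_2(K+1)\rceil$ bits.*

*Proof.* There are at most $H$ epochs and $H$ levels, and each stage has $2L$ rounds. A message is an index or a blank. ∎

We next show that neither more communication nor knowledge of $C$ can improve the rate. We use the usual change of measure (see Lattimore and Szepesvári, 2020).

**Lemma 5.** *Suppose a block of agents makes $m$ plays in total. Their rewards are Gaussian with variance $1$, with mean $\Delta$ on an arm $z$ and mean $0$ elsewhere. Let $z$ be uniform on $[k]$ and independent of the means of all other agents. Under any protocol, the expected number of plays of $z$ by the block is at most $m/k+(m\Delta/2)\sqrt{m/k}$.*

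*Proof.* Condition on the other agents' means. Let $m_z$ count the block's plays of $z$, and let $\mathbb P_0$ be the law of the run when all the block's means are zero. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)=\Delta^2\mathbb E_0m_z/2$. Pinsker's inequality gives
$$\mathbb E_zm_z\le\mathbb E_0m_z+\tfrac12m\Delta\sqrt{\mathbb E_0m_z}.$$
Average over $z$, using $\sum_zm_z\le m$ and Jensen's inequality. ∎

**Theorem 3.** *Let $2\le C\le\min\{N,K\}$ and $T\ge C(K+N)/N$. For every protocol, even a centralized one that knows $C$, some instance with at most $C$ favorites has*
$$R([K])\ge\tfrac1{16}\sqrt{CN(K+N)T}.$$
*The same holds for $C=1$ if $K\ge N$.*

*Proof.* For $k\ge2$ and $\Delta=\frac12\sqrt{k/m}$, Lemma 5 shows that a block has expected regret at least $\Delta m/4=\sqrt{km}/8$. We use blocks with independent hidden arms. The assumption on $T$ ensures $\Delta\le1$ in both cases below.

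If $K\ge N$, form $C$ blocks of $\lfloor N/C\rfloor$ agents with $k=K$, and give the remaining agents zero means. Then $m\ge NT/(2C)$, and the total regret is at least $\sqrt{CNKT/128}$.

If $K<N$, make each agent its own block, with $k=C$. The total regret is at least $N\sqrt{CT}/8$.

Each bound implies the claim in its case. ∎

## VI. Extension to General Network Structures

We now let the agents be the vertices of a connected graph with known diameter $D$. In one time step, an agent can send messages only to its neighbors. We first extend SA-UCB by relaying, an option that Agarwal et al. (2021) set aside because of its message size.

**Theorem 4.** *On every connected graph, there is a protocol that sends $\tilde O(N)$ bits over each edge in total and satisfies, for every $\mu$ and $F$,*
$$R(F)\le O\Big(\big(\sqrt{|F|\,N(K+N)T}+ND\big)\log^3(NKT)\Big).$$

*Proof.* Reserve $2DLH^2$ steps, and run SA-UCB with the remaining steps as its horizon. If fewer than two steps remain, the bound is trivial.

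Replace each broadcast round by a pause of $D$ steps, during which every agent forwards each new pair (sender, message) once to its neighbors. By Theorem 2, the reserved steps suffice. They add at most $2NDLH^2$ to the regret bound of Theorem 1. In each pause, an edge carries at most $2N$ pairs of $O(\log(NK))$ bits. ∎

For identical agents, LCC-UCB-GRAPH avoids relaying by having each agent pass on only its own most played arm. We show that no comparable shortcut exists when agents disagree.

**Theorem 5.** *Let $N=PC$ with integers $P\ge2$ and $C\ge1$, and let $T\ge K\ge64$. Consider a graph made of $P$ cliques of size $C$, in which each of the $P-1$ outer cliques is joined to the first by one edge. Suppose the entire transcript entering each outer clique, including its timing, ranges over a fixed set of at most $2^{C-1}$ values. Then some instance with at most $C$ favorites has $R([K])\ge N\sqrt{KT}/512$.*

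*Proof.* Draw $z_1,\dots,z_C$ independently and uniformly from $[K]$. In every clique, the $c$-th agent has mean $\Delta=\frac1{32}\sqrt{K/T}$ on $z_c$ and mean zero elsewhere, with standard Gaussian noise. Say that it *succeeds* if it plays $z_c$ at least $T/2$ times. By Lemma 5, a lone agent plays its hidden arm at most $T/32$ times in expectation. So it succeeds with probability at most $1/16$.

Fix an outer clique and a transcript $\omega$. Run the clique in isolation, feeding it $\omega$, and order its plays one at a time. The likelihood factorizes over the agents. Hence, given the clique's history and coins, the $z_c$ are independent, and the posterior of $z_c$ depends only on the plays and rewards of agent $c$.

Let $W_c$ be the largest success probability that a lone agent could achieve from agent $c$'s current record. A play by agent $c$ changes only $W_c$, and by optimality does not increase it in conditional expectation. For any set $S$ of agents in the clique, $\prod_{c\in S}W_c$ is therefore a supermartingale. It starts at no more than $16^{-|S|}$ and ends at the conditional probability that all of $S$ succeed. A union bound over the sets of size $\lceil C/2\rceil$ shows that at least half of the clique succeeds with probability at most $2^C16^{-C/2}=2^{-C}$.

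With the same hidden arms, noise and coins, the true run of the clique equals its isolated run for the transcript it actually receives. A union bound over $\omega$ shows that, with probability at least $1/2$, at least half of the clique fails. Each failure costs at least $T\Delta/2$, and the outer cliques contain at least $N/2$ agents. The expected total regret is thus at least
$$\frac N2\cdot\frac12\cdot\frac12\cdot\frac{T\Delta}2=\frac{N\sqrt{KT}}{512}. \qquad ∎$$

This graph has diameter at most $5$. For $K\ge N$, Theorem 4 gives regret $O(N\sqrt{KT/P}\log^3(NKT))$ on every instance with at most $C$ favorites. That is below $N\sqrt{KT}/512$ once $P$ is a large enough multiple of $\log^6(NKT)$. So any protocol with the guarantee of Theorem 4 needs $\Omega(N/\log^6(NKT))$ bits, counting timing, on some edge of some graph.

## VII. Conclusion

We asked how much agents must agree in order to profit from recommended arms, and found that sharing a few favorites is enough. With $C\ge2$ favorites, the minimax average regret is $\tilde\Theta(\sqrt{C(K/N+1)T})$ in the range of Theorem 3. One algorithm attains this rate for every $C$, using polylogarithmically many broadcasts of a single index. On general graphs the diameter enters only additively, and $\tilde\Theta(N)$ bits per edge are necessary and sufficient in the worst case.

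Our results are theoretical. We have not optimized the constants or the logarithms, and we do not know whether the $O(\log T)$ rounds of LCC-UCB suffice for Theorem 1.

## References

- M. Agarwal, V. Aggarwal, K. Azizzadenesheli (2021). Multi-agent multi-armed bandits with limited communication. arXiv:2102.08462.
- P. Auer, N. Cesa-Bianchi, P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning*.
- B. Awerbuch, R. Kleinberg (2008). Competitive collaborative learning. *JCSS*.
- B. Awerbuch, B. Patt-Shamir, D. Peleg, M. Tuttle (2005). Improved recommendation systems. *SODA*.
- M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, M. Ghavamzadeh (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.
- D. Baby, S. Pal (2024). Online matrix completion: A collaborative approach with hott items. arXiv:2408.05843.
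- I. Barnea, T. Lancewicki, Y. Mansour (2025). Individual regret in cooperative stochastic multi-armed bandits. *NeurIPS*.
- S. Bubeck, R. Munos, G. Stoltz (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*.
- R. Chawla, A. Sankararaman, A. Ganesh, S. Shakkottai (2020). The gossiping insert-eliminate algorithm for multi-agent bandits. *AISTATS*.
- R. Chawla, D. Vial, S. Shakkottai, R. Srikant (2023). Collaborative multi-agent heterogeneous multi-armed bandits. arXiv:2305.18784.
- K. Ji, Q. Di, Q. Zhao, H. Zhao, Q. Gu (2026). Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659.
- T. Lattimore (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári (2023). Context-lumpable stochastic bandits. *NeurIPS*.
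- C. Lu, Z. Zhang (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.
- S. Pal, A. S. Suggala, K. Shanmugam, P. Jain (2023). Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040.
- A. Sankararaman, A. Ganesh, S. Shakkottai (2019). Social learning in multi agent multi armed bandits. *POMACS*.
- Y. Wang, J. Hu, X. Chen, L. Wang (2020). Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*.
- Y. Zhu, R. Nowak (2020). On regret with multiple best arms. *NeurIPS*.
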